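# The cost of alignment: tight bounds for detecting small eigenvalues with unentangled measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\rho\in\mathbb C^{d\times d}$ be a mixed state whose largest $d-m$ eigenvalues are of order $1/d$. How many copies are needed to decide whether its other $m$ eigenvalues vanish or sum to at least $p$? For all $1\le m\le d/2$ and $p\le 1/d^2$, we show that the answer is $\Theta(d^{3/2}\sqrt m/p)$ with adaptive unentangled measurements and $\Theta(1/p)$ with entangled measurements. Thus a single small eigenvalue is already $d^{3/2}$ times harder to detect without entanglement. When $m\le\gamma_0d$ for a small constant $\gamma_0$ and $p\le d^{-5}$, the same bounds hold for distinguishing two explicit spectra.

The spectrum estimation algorithm of Pelecanos, Tan, Tang, and Wright begins by separating the large eigenvalues from the small ones, and they identified the resulting *alignment error* as an obstacle to this strategy. Our lower bound shows that, on the problem above, it is an obstacle to every unentangled algorithm. Our upper bound shows that its effect can be reduced by a factor of $\sqrt{dm}$.

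## 1 Introduction

We consider one of the most basic questions about the spectrum $\alpha_1\ge\dots\ge\alpha_d$ of a mixed state: apart from its large eigenvalues, does it have any others?

Pelecanos, Tan, Tang, and Wright [PTTW25] showed that unentangled measurements can learn a spectrum to constant accuracy with fewer copies than tomography needs. Their algorithm first learns a projector that splits the state into a *large bucket* and a *small bucket*, and then estimates the moments of the small bucket. The learned projector is never exactly aligned with the eigenvectors, so some mass leaks from the large bucket into the small one. Section 9 of their paper argues that making this alignment error small is as hard as tomography. That argument concerns algorithms which bucket. It leaves open whether another algorithm could reach the small eigenvalues without paying for alignment.

We answer this question for the first moment of the small bucket, in a setting where the two buckets are far apart.

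**Definition 1.1 (Small bucket detection).** Let $d=r+m$ with $1\le m\le d/2$, and let $p>0$. We are given copies of a state satisfying
$$\tfrac2r\ge\alpha_1\ge\dots\ge\alpha_r\ge\tfrac1{2r}.$$
The task is to decide, with success probability $2/3$, whether the *tail* $\alpha_{r+1}+\dots+\alpha_d$ is $0$ or at least $p$.

An unentangled algorithm measures one copy at a time. Its POVMs are arbitrary and may depend on its random coins and on all earlier outcomes.

**Theorem 1.2 (Main result).** *For all $1\le m\le d/2$ and $0<p\le1/d^2$, the copy complexity of small bucket detection is*
$$\Theta\Big(\frac{d^{3/2}\sqrt m}{p}\Big)\ \text{ with unentangled measurements,}\qquad \Theta\Big(\frac1p\Big)\ \text{ with entangled measurements.}$$
*The implied constants are absolute. The unentangled algorithm uses one adaptive step.*

For sufficiently small $p$, the problem stays hard when both spectra are known exactly. This is the spectrum distinguishing game of [PTTW25, Section 10], in which the eigenbasis is Haar random.

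**Theorem 1.3 (Two explicit spectra).** *There is an absolute constant $\gamma_0>0$ such that, for $1\le m\le\gamma_0d$ and $0<p\le d^{-5}$, both bounds of Theorem 1.2 hold for distinguishing*
$$\Big(\underbrace{\tfrac1r,\dots,\tfrac1r}_{r},\underbrace{0,\dots,0}_m\Big)\qquad\text{from}\qquad\Big(\underbrace{\tfrac{1-p}r,\dots,\tfrac{1-p}r}_r,\underbrace{\tfrac pm,\dots,\tfrac pm}_m\Big).$$

**Comparison with other spectral problems.** For fixed integer $k$, the Rényi entropy estimator of [PTTW25] uses at most $O(d)$ times the optimal entangled number of copies [AISW20]. The same holds for the unentangled spectrum estimator of Bakshi, Singh, and Tan [BST26], whose entangled counterpart matches the lower bound of Wang [Wan26]; see also [FOW26]. A factor of $d$ also appears in tomography [CHL+23] and in the Gill–Massar inequality [GM00].

Theorems 1.2 and 1.3 show that this pattern does not extend to all questions about the spectrum. Here the ratio is $d^{3/2}\sqrt m$, which is superlinear for every $m$. The theorems do not improve the known lower bounds for worst-case spectrum estimation in total variation distance.

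**Classical analogue.** Given samples from a distribution, one checks whether more than $r$ distinct symbols appear. This takes $O(d\log d+1/p)$ samples. So for $p\le1/d^2$, the large eigenvalues cost nothing classically, and by Theorem 1.2 they cost nothing with entangled measurements either.

**Related work.** O'Donnell and Wright [OW15] studied rank testing with entangled measurements and without our promise. They proved that $\Theta(r^2/p)$ copies are needed for one-sided error, and our entangled algorithm is their tester. Single-copy lower bounds growing like $\sqrt d$ are known for purity testing [CCHL21] and rank testing [YLD25, ABL26].

The closest work is by Lee and Wadhwa [LW26], who determined the unentangled complexity of estimating purity to relative error. Their lower bound reduces measurements to noisy linear queries and then tests the scale of a Gaussian. Their algorithm corrects a first-stage estimate with an adaptive measurement. Both ideas have counterparts below. Their Gaussian instance is near the maximally mixed state, and their rate is within $O(d)$ of the entangled one. Our instance lies on the boundary of the state space, and its posterior is not Gaussian.

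**Organization of the paper.** Section 2 is an overview and Section 3 collects preliminaries. Section 4 gives the algorithms. Sections 5–7 contain the three parts of the lower bound, and Section 8 combines them.

## 2 Technical overview

This section is informal, and no proof relies on it.

### 2.1 The leak

With $N$ unentangled copies, tomography locates the large bucket well enough that the leaked mass is about $d^2m/N$. Waiting for the leak to drop below $p$ would cost $d^2m/p$ copies.

However, the leak is a sum of about $dm$ comparable squares, so it can be predicted to relative error $1/\sqrt{dm}$. Subtracting the prediction leaves an error of $d^{3/2}\sqrt m/N$. The lower bound says that this remainder cannot be removed.

### 2.2 Hiding a tail inside the leak

We describe the misalignment by a Gaussian matrix $A\in\mathbb C^{r\times m}$. The small block of the state is then proportional to $S=A^\dagger A+sI$, where $A^\dagger A$ is the leak and $sI$ is the tail. Given $S$, each measurement amounts to a noisy linear query to $A$.

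To hide the tail, we shrink $A$ while increasing $s$, keeping $S$ fixed. Rescaling $A$ does not work, because an adaptive algorithm can learn a direction correlated with $A$ and then measure that direction precisely. We therefore choose the motion *after seeing the transcript*, orthogonal to all heavily measured directions. Section 6 shows that such a motion exists.

Section 7 applies the motion in both directions, so that its first-order effects on the likelihood cancel. This is the device used by Pfister [Pfi81] to prove the Mermin–Wagner theorem. One second-order term survives, and we bound it by integrating by parts.

### 2.3 Discussion

Two regimes remain open. For $r\ll d$, padding our instance with zeros gives only $\Omega(r^2/p)$, whereas Section 2.1 suggests $r^{3/2}\sqrt d/p$. We also do not know what happens when $t$ copies can be measured jointly and $1\ll t\ll d^2$.

## 3 Preliminaries

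We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Matrix spaces are real Euclidean spaces with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^\dagger Y$. A *standard Gaussian* $\xi$ has density $\varphi(\xi)\propto e^{-\|\xi\|_F^2}$. For a real-linear map $T$,
$$\|T\|_{\rm HS}^2=2\,\mathbb E\|T\xi\|_F^2,\qquad \operatorname{tr}T=2\,\mathbb E\langle\xi,T\xi\rangle .$$
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

Set $\zeta=1/100$ and fix a $\zeta$-net $\mathcal N$ of the unit sphere of $\mathbb C^m$ with $|\mathcal N|\le e^{Cm}$. Then $\|X\|\le2\max_{e\in\mathcal N}\|Xe\|$, and $\|M\|\le2\max_{e\in\mathcal N}|e^\dagger Me|$ for Hermitian $M$.

**Fact 3.1 (Uniform POVM tomography).** *Measure $n\ge d$ copies of $\rho$ with the uniform POVM, and let $\hat\rho$ be the average of $(d+1)uu^\dagger-I$ over the outcomes $u$. Then $\mathbb E\hat\rho=\rho$, and $\|\hat\rho-\rho\|\le C\sqrt{d/n}$ with probability $0.99$. For traceless $O$, $\mathbb E|\operatorname{tr}O(\hat\rho-\rho)|^2\le3\|O\|_F^2/n$.*

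The norm bound is from [GKKT20]. The variance bound follows from the second moment formula in [PTTW25, Section 4].

**Fact 3.2 ([Ver18]).** *A standard Gaussian $\xi\in\mathbb C^{r\times m}$ with $m\le r$ satisfies $\mathbb E\|\xi\|^2\le Cr$. For each $\eta>0$ there is $\gamma>0$ such that, if $m\le\gamma r$, then $\|\xi^\dagger\xi-rI\|\le\eta r$ with probability $1-e^{-\Omega(r)}$.*

**Fact 3.3 ([MM13]).** *If $U\in\mathrm U(n)$ is Haar random and $f$ is $\ell$-Lipschitz in Frobenius norm, then $\Pr[f(U)\ge\mathbb Ef+t]\le e^{-cnt^2/\ell^2}$.*

**Fact 3.4.** *If a linear map $B$ is injective with least singular value at least $\sigma$, then $B^\ddagger=B(B^{\mathsf T}B)^{-1}$ has norm at most $1/\sigma$. Its derivative in direction $B'$ is*
$$(I-B^\ddagger B^{\mathsf T})B'(B^{\mathsf T}B)^{-1}-B^\ddagger B'^{\mathsf T}B^\ddagger,$$
*which has norm at most $2\|B'\|/\sigma^2$.*

## 4 The algorithms

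### 4.1 Entangled measurements

**Proposition 4.1.** *Entangled measurements solve small bucket detection with $O(r^2+1/p)$ copies.*

*Proof.* Perform weak Schur sampling, and report a tail if the Young diagram has more than $r$ rows. The number of rows is distributed as the length of the longest strictly decreasing subsequence of a word with independent letters drawn from $\alpha$ [OW15]. If the tail is $0$, this is at most $r$.

Otherwise, wait for a letter larger than $r$, and then for $r,r-1,\dots,1$ in turn. The expected waiting time is at most $1/p+2r^2$. Markov's inequality finishes the proof. ∎

### 4.2 Unentangled measurements

**Definition 4.2 (Detection algorithm).** Let $N=\lceil C_0r^{3/2}\sqrt m/p\rceil$ for a large constant $C_0$.

1. Compute independent uniform POVM estimates $\hat\rho_0,\hat\rho_1,\hat\rho_2$, each from $N$ copies.
2. Write matrices in the eigenbasis of $\hat\rho_0$, with eigenvalues decreasing, in blocks of sizes $r$ and $m$. Set $R=(\hat\rho_0)_{11}^{-1}$. For $i=1,2$, set $B_i=R(\hat\rho_i)_{12}$ and $X_i=\binom{-B_i}{I}$.
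3. Measure the observable $O=\frac12(X_1X_2^\dagger+X_2X_1^\dagger)$ on $N$ further copies. Report a tail if the average outcome exceeds $p/2$.

**Proposition 4.3.** *For $m\le d/2$ and $p\le1/d^2$, this algorithm succeeds with probability at least $0.9$.*

*Proof.* Let $\varepsilon=Cr\sqrt{d/N}$, so that $\varepsilon^2=O(r^3/N)=O(1/C_0)$. Condition on a value of $\hat\rho_0$ with $\|\hat\rho_0-\rho\|\le\varepsilon/r$. Then
$$\|R\|\le3r,\qquad \tfrac1{4r}I\preceq\rho_{11}\preceq\tfrac2rI,\qquad \|R\rho_{11}-I\|\le3\varepsilon,$$
and $B_*=\rho_{11}^{-1}\rho_{12}$ has norm at most $4\varepsilon$.

Let $\Sigma=\rho_{22}-\rho_{21}\rho_{11}^{-1}\rho_{12}\succeq0$ and $t=\operatorname{tr}\Sigma$. If the tail is $0$, then $t=0$. In general $\rho-(0\oplus\Sigma)$ has rank $r$, and the trace of $\rho$ on its kernel is at most $t$. Hence the tail is at most $t$.

With $E_i=B_i-B_*$, direct expansion gives
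$$X_i^\dagger\rho X_j=\Sigma+E_i^\dagger\rho_{11}E_j .\tag{1}$$
The matrices $E_1,E_2$ are independent with common mean $D=(R\rho_{11}-I)B_*$. Since $p\le1/d^2$,
$$\|D\|_F^2=O(\varepsilon^4m)=O(r^3p^2/C_0^2)=O(rp/C_0).$$
By Fact 3.1, $\mathbb E|\operatorname{tr}T^\dagger(E_i-D)|^2=O(r^2\|T\|_F^2/N)$ for every fixed $T$. So $Y=\operatorname{tr}E_1^\dagger\rho_{11}E_2$ satisfies
$$|\mathbb EY|=O(p/C_0),\qquad\operatorname{Var}Y=O\Big(\frac{\|D\|_F^2}N+\frac{r^3m}{N^2}\Big)=O(p^2/C_0).$$
Also $\mathbb E\|E_i\|_F^2=O(r^3m/N)$. Therefore, with probability $0.95$, we have $|Y|\le p/10$, $\|E_i\|_F^2=O(r^3m/N)$, and $\|X_i\|\le2$. The last bound uses the norm estimate in Fact 3.1.

On this event, (1) gives $\operatorname{tr}\rho O=t+\operatorname{Re}Y$ and
$$\operatorname{tr}\rho O^2\le2\operatorname{tr}X_1^\dagger\rho X_1+2\operatorname{tr}X_2^\dagger\rho X_2=O(t+r^2m/N).$$
The average in step 3 thus has variance $O((t+p)p/C_0)$. With probability $0.99$ it is within $t/10+p/5$ of $t$, which separates $t=0$ from $t\ge p$. ∎

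## 5 The hard instance

We fix small absolute constants $\eta$ and $\theta$, and then a constant $\gamma$ that is small in terms of $\eta$. The constants $C,c$ do not depend on these three, but terms written $o(1)$ and $e^{-\Omega(r)}$ may. In Sections 5–7, $r$ is large, $1\le m\le\gamma r$, and $p\le1/r^2$.

### 5.1 The states

Set
$$\tau=\theta\sqrt{r/m},\qquad a^2=\frac{pr}{\tau m},\qquad\Delta=3a^2r=o(1).$$
For $A\in\mathbb C^{r\times m}$ and $s\in[0,2\tau]$, define
$$\rho_s(A)=\frac1Z\begin{pmatrix}I&aA\\aA^\dagger&a^2S\end{pmatrix},\qquad S=A^\dagger A+sI,\qquad Z=r+a^2\operatorname{tr}S .$$

**Lemma 5.1.** *If $\|A\|^2\le2r$, the top $r$ eigenvalues of $\rho_s(A)$ are $(1\pm O(\Delta))/r$. The other $m$ are $(1\pm O(\Delta))\frac s\tau\cdot\frac pm$.*

*Proof.* By the singular value decomposition of $A$, the matrix $Z\rho_s(A)$ is a direct sum of $I_{r-m}$ and $m$ positive semidefinite $2\times2$ blocks. Each block has a diagonal entry $1$, trace at most $1+\Delta$, and determinant $a^2s$. Finally, $r\le Z\le r(1+\Delta)$. ∎

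The rest of the lower bound is devoted to the following statement.

**Proposition 5.2.** *Let $A$ be a standard Gaussian, and consider an unentangled algorithm using*
$$n\le\frac{\eta^2r^2}{160a^2}=\frac{\theta\eta^2}{160}\cdot\frac{r^{3/2}\sqrt m}p$$
*copies. Its output distributions on $\rho_0(A)$ and on $\rho_{2\tau}(A)$ are within $0.1$ in total variation distance.*

### 5.2 Measurements as coin flips

We may assume that the algorithm is deterministic and uses POVMs with finitely many nonzero rank-one effects. This follows by refining each POVM, writing it as a mixture of finite ones [CDS07], and fixing all random coins.

Write an effect as $zz^\dagger$ with $z=(u,v/a)\in\mathbb C^r\oplus\mathbb C^m$. Summing over the effects of one POVM gives $\sum uu^\dagger=I$ and $\sum vv^\dagger=a^2I$.

In each round, we now draw a uniform sign $\sigma$ and measure with the vectors $(u,\sigma v/a)$ instead. Keeping only the rounds with $\sigma=+1$ simulates the original algorithm. So $N=10n$ rounds suffice except with probability $0.01$, and
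$$Na^2\le\eta^2r^2/16.\tag{2}$$
The outcome $(u,v,\sigma)$ of a round has probability
$$\frac wZ\cdot\frac{1+\sigma\langle g,A\rangle}2,\qquad w=\|u\|^2+v^\dagger Sv,\qquad g=\frac{2uv^\dagger}w .$$
In other words, a query $g$ is drawn from a distribution that depends only on $S$. It is answered by a coin whose bias is linear in $A$.

We will need to vary $A$ and $S$ independently. Fix a smooth function $\psi:\mathbb R\to[-\frac34,\frac34]$ such that $\psi(b)=b$ for $|b|\le\frac12$ and $\psi'$ has compact support. For a transcript $x=(u_t,v_t,\sigma_t)_{t\le N}$, put
$$L(x\mid S,A)=\prod_{t=1}^N\frac{w_t}Z\cdot\frac{1+\sigma_t\psi(\langle g_t,A\rangle)}2 .$$
This is a probability distribution in $x$ for every $S\succ0$ and every $A$. We work with the joint densities
$$P_s(A,x)=\varphi(A)\,L(x\mid A^\dagger A+sI,\,A).$$
They agree with the true experiment whenever all biases satisfy $|\langle g_t,A\rangle|\le\frac12$.

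### 5.3 Basic estimates

The following quantities depend only on $x$:
$$\bar w_t=\|u_t\|^2+r\|v_t\|^2,\qquad\bar g_t=\frac{u_tv_t^\dagger}{\bar w_t},\qquad\Gamma=\sum_t\frac{v_tv_t^\dagger}{\bar w_t}\ \succeq\ \sum_t\bar g_t^\dagger\bar g_t .$$
Call $S$ *moderate* if $\frac r2I\preceq S\preceq2rI$. In that case $w_t/\bar w_t\in[\frac12,2]$. Hence $g_t$ is a multiple of $\bar g_t$ by a factor at most $4$, and $\|g_t\|_F\le2/\sqrt r$.

Call $(A,x)$ *regular* if $\|A^\dagger A-rI\|\le\eta r$ and $\Gamma\preceq\eta^2rI$. The first condition makes $S$ moderate. Finally, let $G=\nabla_A\log L$ and $\Lambda=\nabla_S\log L$ be the two partial gradients.

**Lemma 5.3.**

1. *Under $P_s$, the pair $(A,x)$ is regular with probability $1-e^{-\Omega(r)}$.*
2. *For fixed $A$ and moderate $S$, $\mathbb E\|G\|_F^2\le Crm$ and $\mathbb E\|\Lambda\|_F^2\le Cm$.*
3. *If $S$ is moderate and $\Gamma\preceq\eta^2rI$, then for all $X$ and all $\Xi\succeq0$,*

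$$\log\frac{L(x\mid S,A+X)}{L(x\mid S,A)}\ge\langle G,X\rangle-C\sum_t\langle\bar g_t,X\rangle^2,\tag{3}$$
$$\log\frac{L(x\mid S+\Xi,A)}{L(x\mid S,A)}\ge\langle\Lambda,\Xi\rangle-C(\operatorname{tr}\Xi)^2.\tag{4}$$

*Proof.* (1) The condition on $A$ is Fact 3.2. Fix such an $A$ and a vector $e\in\mathcal N$. The variables $r|e^\dagger v_t|^2/\bar w_t$ lie in $[0,1]$ and have conditional mean at most $2ra^2/Z\le2a^2$. By (2), $\mathbb E\exp(r\,e^\dagger\Gamma e)\le e^{\eta^2r^2/4}$. So $e^\dagger\Gamma e\le\eta^2r/2$ except with probability $e^{-\eta^2r^2/4}$. Take a union bound over $\mathcal N$.

(2) Both gradients are sums of martingale differences, since they are scores. The increment of $G$ has squared norm at most $C\|v_t\|^2/w_t$, whose conditional mean is at most $Ca^2m/r$. The increment of $\Lambda$ is a bounded multiple of $v_tv_t^\dagger/w_t$ minus its conditional mean. Its second moment is at most $C\sum\|v\|^4/(wZ)\le Ca^2m/r^2$. Now use (2).

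(3) The functions $\log(1\pm\psi)$ have bounded second derivative, which gives (3). For (4), the term $-N\log Z$ is convex in $S$. The rest of the $t$-th factor has a logarithm whose second derivative in $w_t$ is $O(w_t^{-2})$. The Taylor remainder is therefore bounded by a constant times
$$\sum_t\Big(\frac{v_t^\dagger\Xi v_t}{\bar w_t}\Big)^2\le\frac{\|\Xi\|}r\operatorname{tr}(\Xi\Gamma)\le(\operatorname{tr}\Xi)^2.\qquad∎$$

## 6 What the transcript does not reveal

All probabilities in this section are under $P_s$, for an arbitrary $s\in[0,2\tau]$.

### 6.1 A block of columns stays hidden

The next proof compares a likelihood with its average under a random perturbation, as in the posterior anticoncentration argument of [CHL+23].

**Lemma 6.1.** *There is an absolute constant $C_1$ with the following property. Let $k\ge1$, and let $\Pi$ be a fixed projector on $\mathbb C^m$ of rank at most $k$. Let $T$ be a real-linear contraction on $\mathbb C^{r\times m}$ that is determined by $(x,S,A(I-\Pi))$. Suppose that $X\mapsto T(X\Pi)$ has squared Hilbert–Schmidt norm at most $\eta rk$ whenever $\Gamma\preceq\eta^2rI$. Then*
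$$\Pr\big[(A,x)\text{ is regular and }\|T(A\Pi)\|_F^2>C_1\eta rk\big]\le e^{-\eta rk}.$$

*Proof.* For a standard Gaussian $\xi$, define
$$\bar L(x)=\mathbb E_\xi\,L\big(x\mid S,\ A(I-\Pi)+\eta^{-1/2}\xi\Pi\big).$$
This is a probability distribution that depends on $A$ only through $S$ and $A(I-\Pi)$.

Let $(A,x)$ be regular and let $Y=Y\Pi$. Shift $\xi$ by $\sqrt\eta(A\Pi+Y)$, and apply Jensen's inequality and (3). Using $\|A\Pi\|_F^2\le2rk$ and $\sum_t\|\bar g_t\Pi\|_F^2\le\eta^2rk$, we obtain
$$\log\frac{\bar L(x)}{L(x\mid S,A)}\ge\langle G,Y\rangle-C\sum_t\langle\bar g_t,Y\rangle^2-C\eta\big(rk+\|Y\|_F^2\big).\tag{5}$$
Taking $Y=0$ gives $L\le e^{C\eta rk}\bar L$ on regular pairs. So we may draw $x$ from $\bar L$, at the cost of this factor.

Under the new law, condition on $(x,S,A(I-\Pi))$, and suppose that the pair is regular. This fixes $T$. Let $F$ be the projector onto the column space of $A(I-\Pi)$. The matrix $(I-\Pi)A^\dagger A\Pi$ has norm at most $\eta r$, and the nonzero singular values of $A(I-\Pi)$ are at least $\sqrt{r/2}$. Hence $\|FA\Pi\|_F^2\le2\eta^2rk$.

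The conditional law of $A$ is invariant under unitaries acting on $\ker F$, which has dimension $r'\ge r/2$. So, after further conditioning, we may write $(I-F)A\Pi=UY_0$. Here $U$ is Haar random on $\ker F$, $Y_0=Y_0\Pi$, and $\|Y_0\|^2\le2r$.

For every $X$ we have $\mathbb E\langle X,UY_0\rangle^2\le\|XY_0^\dagger\|_F^2/(2r')\le2\|X\Pi\|_F^2$. It follows that $\mathbb E\|T(UY_0)\|_F^2\le2\eta rk$. The function $U\mapsto\|T(UY_0)\|_F$ is $\sqrt{2r}$-Lipschitz. By Fact 3.3, it exceeds $\sqrt{2\eta rk}+t$ with probability at most $e^{-ct^2}$. Take $t^2$ to be a large enough multiple of $\eta rk$. ∎

### 6.2 Heavy and light directions

Define a real-linear operator on $\mathbb C^{r\times m}$ and, for each $e\in\mathcal N$, an $r\times r$ matrix:
$$H(X)=\sum_t\langle\bar g_t,X\rangle\bar g_t,\qquad H_e=\sum_t\bar g_tee^\dagger\bar g_t^\dagger .$$
Let $K$ and $K_e$ project onto their eigenspaces with eigenvalue at most $1$. These are the *light* directions. Let $Q=I-K$, so that $Q\preceq H$. All these objects depend only on $x$.

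**Lemma 6.2.** *With probability $1-e^{-\Omega(r)}$, the pair $(A,x)$ is regular and the following hold.*

1. *$|\langle g_t,A\rangle|\le\frac12$ for every $t$.*
2. *$\|(I-K_e)A\|\le\sqrt r/4$ for every $e\in\mathcal N$.*
3. *$\|K_eGe\|\le C\sqrt r$ for every $e\in\mathcal N$.*
4. *$\|Q(AM)\|_F\le\frac14\sqrt r\,\|M\|_F$ for every Hermitian $M\in\mathbb C^{m\times m}$.*

*Proof of items 1–3.* We work on regular pairs. By the choice of $\gamma$, a union bound over $e^{Cm}$ events costs at most a factor $e^{\eta r/10}$.

(1) A round with $|\langle g_t,A\rangle|>\frac12$ must have $\|\bar g_t\|_F^2\ge1/(128r)$. At most $128r\operatorname{tr}\Gamma\le r^2m$ rounds have such a large query. For $i\le r^2m$, let $\hat u$ be the unit vector along $u_t$ in the $i$-th of them. Apply Lemma 6.1 with $\Pi=ee^\dagger$ and $T(X)=\hat u\hat u^\dagger X$. A union bound over $i$ and $e\in\mathcal N$ gives $|\hat u^\dagger Ae|\le\sqrt{C_1\eta r}$ for all of them. Then
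$$|\langle g_t,A\rangle|\le\frac2{\sqrt r}\big(\sqrt{C_1\eta r}+\zeta\sqrt{2r}\big)\le\frac12 .$$

(2) The rank of $I-K_e$ is at most $\operatorname{tr}H_e\le\eta^2r$. Apply Lemma 6.1 with $T(X)=(I-K_e)X$ and $\Pi=ff^\dagger$, for all $e,f\in\mathcal N$. This gives $\|(I-K_e)A\|\le2\sqrt{C_1\eta r}$.

(3) This is the method of mixtures for self-normalized sums [dlPKL04]. Use (5) with $\Pi=ee^\dagger$ and $Y=ze^\dagger$, where $z$ is the vector of length $\sqrt r$ along $K_eGe$. Since $\sum_t\langle\bar g_t,Y\rangle^2\le z^\dagger H_ez\le r$,
$$\log(\bar L/L)\ge\sqrt r\,\|K_eGe\|-Cr.$$
On the other hand $\mathbb E[\bar L/L]\le1$, so $\log(\bar L/L)\le r$ except with probability $e^{-r}$. Take a union bound over $e$. ∎

Item 4 needs more care. Splitting $M$ into pieces of dyadic rank and using the triangle inequality would lose a factor $\sqrt{\log m}$. We instead make the pieces into a martingale.

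*Proof of item 4.* **Discretizing $M$.** For each subspace of $\mathbb C^m$, fix a $\zeta$-net of its unit sphere of size $e^{Cm}$. A *net basis* is an orthonormal basis $e_1,\dots,e_m$ in which each $e_i$ belongs to the net of $\{e_1,\dots,e_{i-1}\}^\perp$. There are at most $e^{Cmk}$ prefixes of length $k$.

Call $\lambda\in\mathbb R^m$ *admissible* if $|\lambda_i|\le\mu_i$ for some nonincreasing sequence $\mu$ with $\sum\mu_i^2\le2$. Fix a $\zeta$-net $\mathcal C$ of the admissible vectors, consisting of $e^{Cm}$ admissible vectors.

Given $M$ with $\|M\|_F=1$, choose a net basis greedily. At step $i$, compress $M$ to $\{e_1,\dots,e_{i-1}\}^\perp$ and let $\mu_i$ be the norm of the compression. Choose $e_i$ within $\zeta$ of a unit eigenvector of the compression with eigenvalue $\pm\mu_i$.

In this basis, the $i$-th diagonal entry of $M$ has modulus in $[(1-2\zeta)\mu_i,\mu_i]$. The entries below it have total norm at most $2\zeta\mu_i$. So the diagonal is admissible, and the off-diagonal part has Frobenius norm at most $4\zeta$. Thus $M$ is within $5\zeta$ of $\sum_i\lambda_ie_ie_i^\dagger$ for some $\lambda\in\mathcal C$.

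For $\lambda\in\mathcal C$, let $\mathcal E_\lambda$ be the event that $(A,x)$ is regular and some net basis satisfies
$$\Big\|Q\Big(A\sum_i\lambda_ie_ie_i^\dagger\Big)\Big\|_F>\frac{\sqrt r}{10}.$$
Since $\frac1{10}+5\sqrt2\,\zeta<\frac14$, it suffices to prove that $\Pr[\mathcal E_\lambda]\le e^{-\eta r/4}$.

**The martingale.** Suppose this fails. Let $\mathbb E'$ denote expectation conditioned on $\mathcal E_\lambda$, and let $(e_i)$ be the first net basis witnessing the event. Fix a sequence $\mu$ showing that $\lambda$ is admissible. For $2^j\le m$, set
$$\Pi_j=\sum_{2^j\le i<2^{j+1}}e_ie_i^\dagger,\qquad M_j=\sum_{2^j\le i<2^{j+1}}\lambda_ie_ie_i^\dagger,\qquad\nu_j=\mu_{2^j},$$
where $i\le m$ in both sums. Then $\|M_j\|\le\nu_j$ and $\sum_j2^j\nu_j^2\le4$.

Let $\mathcal F_j$ be generated by $x$, $S$, the prefix $(e_i)_{i<2^{j+1}}$, and $A\Pi_0,\dots,A\Pi_{j-1}$. Put $D_j=\mathbb E'[A\Pi_j\mid\mathcal F_j]$. The terms $Q((A\Pi_j-D_j)M_j)$ are martingale differences. The terms $D_jM_j$ are mutually orthogonal, because the $\Pi_j$ are. Therefore
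$$\Big(\mathbb E'\Big\|Q\Big(A\sum_jM_j\Big)\Big\|_F^2\Big)^{1/2}\le\Big(\sum_j\mathbb E'\|Q(AM_j)\|_F^2\Big)^{1/2}+\Big(\sum_j\nu_j^2\,\mathbb E'\|D_j\|_F^2\Big)^{1/2}.\tag{6}$$

Fix $j$ with $\nu_j>0$, and consider two contractions. The first is $T(X)=Q(XM_j)/\nu_j$. Since $Q\preceq H$, its squared Hilbert–Schmidt norm is at most $\sum_t\|\bar g_t\Pi_j\|_F^2\le\eta^2r2^j$. The second is the orthogonal projection $T'$ onto the real line spanned by $D_j$. By Jensen's inequality, $\mathbb E'\|D_j\|_F^2\le\mathbb E'\|T'(A\Pi_j)\|_F^2$.

For each fixed value of the prefix, both maps are determined by $(x,S,A(I-\Pi_j))$. Apply Lemma 6.1 with $k=2^j$ and take a union bound over prefixes. The probability that the pair is regular and either map has squared output norm above $C_1\eta r2^j$ is at most $e^{-\eta r/2}$. Conditioned on $\mathcal E_\lambda$, it is at most $e^{-\eta r/4}$. Since $\|A\Pi_j\|_F^2\le2r2^j$ on regular pairs,
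$$\mathbb E'\|T(A\Pi_j)\|_F^2\le2C_1\eta r2^j,\qquad\mathbb E'\|T'(A\Pi_j)\|_F^2\le2C_1\eta r2^j .$$
So the right side of (6) is at most $2\sqrt{8C_1\eta r}<\sqrt r/10$. This contradicts the definition of $\mathcal E_\lambda$. ∎

## 7 Moving the tail into the leak

For a transcript $x$, let $\mathcal A_x$ be the compact set of matrices $A$ such that $(A,x)$ is regular and items 2 and 4 of Lemma 6.2 hold. Let $\mathcal U_x$ be the set of matrices at Frobenius distance less than $2$ from $\mathcal A_x$. On $\mathcal U_x$, the matrix $S$ is moderate, and for all Hermitian $M$, $e\in\mathcal N$ and $f\in\mathbb C^m$,
$$\|K(AM)\|_F\ge\tfrac12\sqrt r\,\|M\|_F,\qquad\|K_eAf\|\ge\tfrac12\sqrt r\,\|f\|.\tag{7}$$
Expectations in this section are under $P_\tau$, the midpoint of the two hypotheses. We write $\mathbf 1_{\mathcal A}$ for the indicator of $A\in\mathcal A_x$.

### 7.1 The motion

**Lemma 7.1.** *For each $x$ there is a smooth map $V:\mathcal U_x\to\mathbb C^{r\times m}$ such that*
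$$A^\dagger V+V^\dagger A=-\sqrt{r/m}\,I,\qquad\|V\|_F\le1,\qquad\sum_t\langle\bar g_t,V\rangle^2\le1 .$$
*Its derivative satisfies $\|DV[X]\|_F\le4\|X\|/\sqrt r$ and $\|DV\|_{\rm HS}\le C$.*

*Proof.* Let $B_A(M)=K(AM)$ for Hermitian $M$, and set $V=-\frac12\sqrt{r/m}\,B_A^\ddagger(I)$. Then $KV=V$, so
$$A^\dagger V+V^\dagger A=2B_A^{\mathsf T}V=-\sqrt{r/m}\,I .$$
The map $B_A$ is linear in $A$, with $\|B_X\|\le\|X\|$. So (7) and Fact 3.4 give the bounds on $V$ and $DV[X]$. Since $V$ is light, $\langle V,HV\rangle\le\|V\|_F^2$. Finally, $\|DV\|_{\rm HS}^2=2\,\mathbb E\|DV[\xi]\|_F^2\le C$ by Fact 3.2. ∎

**Lemma 7.2.** *The transcript marginals satisfy*
$$\sum_x\sqrt{P_0(x)P_{2\tau}(x)}\ \ge\ 1-C\theta^2-o(1)+\theta^2\,\mathbb E\big[\mathbf 1_{\mathcal A}\langle\Lambda,V^\dagger V\rangle\big].$$

*Proof.* Fix $x$. For $A\in\mathcal A_x$, put $A_\pm=A\pm\theta V$. By Lemma 7.1,
$$A_-^\dagger A_-=A_+^\dagger A_++2\tau I=A^\dagger A+\tau I+\theta^2V^\dagger V=:S'.$$
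So the states $\rho_0(A_-)$ and $\rho_{2\tau}(A_+)$ have the same small block.

Both maps $A\mapsto A_\pm$ are injective on $\mathcal A_x$. Indeed, two points with the same image are within distance $2\theta$. The segment between them lies in $\mathcal U_x$, where $V$ is $4/\sqrt r$-Lipschitz, so the points coincide. The Jacobians $J_\pm$ of the two maps satisfy
$$J_-J_+=\det\big(I-\theta^2(DV)^2\big)\ge e^{-2\theta^2\|DV\|_{\rm HS}^2}\ge e^{-C\theta^2}.$$
Changing variables and applying Cauchy–Schwarz,
$$\sqrt{P_0(x)P_{2\tau}(x)}\ge\int_{\mathcal A_x}\sqrt{P_0(A_-,x)\,P_{2\tau}(A_+,x)\,J_-J_+}\ dA .$$

The prior contributes $\sqrt{\varphi(A_-)\varphi(A_+)}\ge e^{-\theta^2}\varphi(A)$. For the likelihood, apply (3) at $(S',A)$ with $X=\pm\theta V$. The linear terms cancel, so
$$\sqrt{L(x\mid S',A_-)\,L(x\mid S',A_+)}\ge e^{-C\theta^2}L(x\mid S',A).$$
Now apply (4) with $\Xi=\theta^2V^\dagger V$. The integrand is then at least
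$$P_\tau(A,x)\exp\big(\theta^2\langle\Lambda,V^\dagger V\rangle-C\theta^2\big).$$
Sum over $x$, and use $e^t\ge1+t$ and Lemma 6.2. ∎

### 7.2 The remaining term

The matrix $V$ depends on the transcript, so it could be correlated with $\Lambda$. Cauchy–Schwarz bounds the last term of Lemma 7.2 only by $O(\sqrt m)$. We need a constant.

**Lemma 7.3.** $\big|\mathbb E[\mathbf 1_{\mathcal A}\langle\Lambda,V^\dagger V\rangle]\big|\le C$.

*Proof.* Let $\chi(A)=\max\{0,1-\operatorname{dist}(A,\mathcal A_x)\}$. It is $1$-Lipschitz and compactly supported in $\mathcal U_x$. By Lemmas 5.3 and 6.2, replacing $\mathbf 1_{\mathcal A}$ by $\chi$ changes the expectation by at most $e^{-\Omega(r)}\sqrt{Cm}$.

**Moving one column.** For $e\in\mathcal N$, define on $\mathcal U_x$
$$z_e=K_eA(A^\dagger K_eA)^{-1}e,\qquad W_e=\tfrac12z_ee^\dagger .$$
Then $A^\dagger z_e=e$, so $A^\dagger W_e+W_e^\dagger A=ee^\dagger$. By (7) and Fact 3.4, $\|z_e\|\le2/\sqrt r$ and $\|Dz_e[X]\|\le8\|X\|/r$. Consequently, for a standard Gaussian $\xi$,
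$$|\operatorname{div}W_e|\le\frac8r\,\mathbb E\big[\|\xi e\|\,\|\xi\|\big]\le C,\qquad|\langle G,W_e\rangle|\le\frac{\|K_eGe\|}{\sqrt r}.\tag{8}$$
The derivative of $\log P_\tau(A,x)$ along $W_e$ is $-1+\langle G,W_e\rangle+e^\dagger\Lambda e$. So for any Lipschitz function $h$ compactly supported in $\mathcal U_x$, integration by parts gives
$$\int P_\tau\,h\,e^\dagger\Lambda e\,dA=\int P_\tau\Big[h\big(1-\langle G,W_e\rangle-\operatorname{div}W_e\big)-\langle\nabla h,W_e\rangle\Big]dA.\tag{9}$$

**Sampling a column from $V^\dagger V$.** Let $\xi_1\in\mathbb C^r$ and $\xi_2\in\mathbb C^m$ be independent standard Gaussians, and put
$$y=V^\dagger\xi_1+\xi_2/\sqrt m .$$
Given $(A,x)$, this vector has covariance $V^\dagger V+I/m$, so $\mathbb E\|y\|^4\le C$. Moreover,
$$\mathbb E[\chi\,y^\dagger\Lambda y]=\mathbb E[\chi\langle\Lambda,V^\dagger V\rangle]+\tfrac1m\mathbb E[\chi\operatorname{tr}\Lambda].$$
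The last term is $O(1)$ by Lemma 5.3, since $|\operatorname{tr}\Lambda|\le\sqrt m\|\Lambda\|_F$. It remains to bound the left side.

Dualizing the inequality $\|M\|\le2\max_e|e^\dagger Me|$, we can write
$$yy^\dagger=\sum_{e\in\mathcal N}\omega_e(y)\,ee^\dagger,\qquad\sum_e|\omega_e(y)|\le2\|y\|^2,$$
with measurable real coefficients. Put $W=\sum_e\omega_e(y)W_e$, so that $\|W\|_F\le2\|y\|^2/\sqrt r$.

Fix $(x,\xi_1,y)$. Apply (9) with $h$ equal to $\chi$ times the conditional density of $y$, which is proportional to $\exp(-m\|y-V^\dagger\xi_1\|^2)$. The logarithmic derivative of this density along $W$ is $2\sqrt m\,\langle DV[W],\xi_1\xi_2^\dagger\rangle$. Multiply by $\omega_e(y)$, sum over $e$ and $x$, and integrate over $\xi_1$ and $y$. With (8), this gives
$$\begin{aligned}\big|\mathbb E[\chi\,y^\dagger\Lambda y]\big|\le{}&C\,\mathbb E\Big[\chi\,\|y\|^2\Big(1+\max_e\frac{\|K_eGe\|}{\sqrt r}\Big)\Big]+\mathbb E\big[\|\nabla\chi\|_F\|W\|_F\big]\\&+2\sqrt m\;\mathbb E\big[\chi\,\|W\|_F\,\|DV^{\mathsf T}[\xi_1\xi_2^\dagger]\|_F\big].\end{aligned}$$

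The first term is $O(1)$ by item 3 of Lemma 6.2. On the exponentially unlikely event where that item fails, we use Cauchy–Schwarz and the bound on $\mathbb E\|G\|_F^2$. The second term is $O(1/\sqrt r)$.

For the third term, $\xi_1\xi_2^\dagger$ has the same covariance as a standard Gaussian matrix. Hence, given $(A,x)$,
$$\mathbb E\|DV^{\mathsf T}[\xi_1\xi_2^\dagger]\|_F^2=\tfrac12\|DV\|_{\rm HS}^2\le C.$$
By Cauchy–Schwarz the third term is $O(\sqrt{m/r})$. ∎

## 8 Putting everything together

*Proof of Proposition 5.2.* By Lemmas 7.2 and 7.3,
$$\sum_x\sqrt{P_0(x)P_{2\tau}(x)}\ge1-C\theta^2-o(1).$$
So the two transcript marginals are within $C\theta+o(1)$ in total variation distance. By item 1 of Lemma 6.2, each is within $o(1)$ of the true transcript distribution. The simulation in Section 5.2 adds at most $0.02$. For small $\theta$ and large $r$, the total is below $0.1$. ∎

*Proof of Theorem 1.2.* The upper bounds are Propositions 4.1 and 4.3.

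The two diagonal states with the spectra displayed in Theorem 1.3 satisfy the promise and have trace distance $p$. So every algorithm needs $\Omega(1/p)$ copies. This proves the entangled lower bound, and also the unentangled one when $d$ is bounded.

Now let $d$ be large and $m\le\gamma r$. By Fact 3.2 and Lemma 5.1, with probability $1-o(1)$ the states $\rho_0(A)$ and $\rho_{2\tau}(A)$ satisfy the promise. Their tails are $0$ and $(2-o(1))p$, respectively. A correct algorithm therefore has output distributions at distance at least $1/3-o(1)$. By Proposition 5.2, it uses $\Omega(r^{3/2}\sqrt m/p)$ copies.

If $\gamma r<m\le d/2$, use the instance with $\lfloor\gamma r\rfloor$ in place of $m$, and pad it with zeros. This loses only a constant factor. ∎

*Proof of Theorem 1.3.* Take $\gamma_0=\gamma/2$. Both spectra satisfy the promise, so the upper bounds carry over. The trace distance argument again gives $\Omega(1/p)$, since it applies to each fixed eigenbasis.

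For the unentangled lower bound, let $d$ be large and use the hard instance with $p/2$ in place of $p$. By Lemma 5.1, with probability $1-o(1)$, every eigenvalue of $\rho_0(A)$ and of $\rho_{2\tau}(A)$ is within a factor $1\pm O(\Delta)$ of the corresponding entry of the target spectrum.

Replace each state by the state with the same eigenvectors and the exact target spectrum. The two have infidelity $O(\Delta^2)$. For $n$ as in Proposition 5.2, their $n$-fold tensor powers therefore have squared trace distance at most
$$O(n\Delta^2)=O(a^2r^4)=O(p\,r^{9/2})=o(1).$$
So these two ensembles with exact spectra are also indistinguishable from $n$ copies. A distinguisher for Haar random eigenbases would distinguish them, after applying one Haar random unitary to every copy. Hence it needs $\Omega(d^{3/2}\sqrt m/p)$ copies. ∎
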